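# SHARP LAWS OF LARGE NUMBERS FOR RANDOM DIFFERENCE EQUATIONS UNDER CONDITIONS IN MEAN

Claude

*Autonomous unpublished manuscript*

Burton, Dehling and Rösler showed that the recursion

$$X_{n+1}=X_n+af(X_n,U_{n+1})$$

in $\mathbb R^d$ follows its mean differential equation as $a\to0$, for every stationary ergodic input, if $f$ is Lipschitz uniformly in the input. We ask which inputs are admissible when $f$ is controlled only in $L^p$. Under a $p$-th moment bound, convergence in probability holds for all $f$ exactly when a Sibson information between the next input and its past is finite. Almost sure convergence holds for all $f$ exactly when a Rényi entropy of the marginal is finite. A Lipschitz condition in $L^p$ suffices for all inputs exactly when $p>d$ or $p=d=1$. For infinite-dimensional Gaussian autoregressive input with correlation $\rho$, and $f$ with moments of all orders, it suffices exactly when $p>d\rho^2$. Whenever one of these criteria fails, there is a smooth gradient recursion with mean field zero that has every continuous path from the origin as a limit.

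*Keywords*: Ergodic theorem; random difference equations; Sibson information; hypercontractivity; learning algorithms.

AMS Subject Classification: Primary 60F15, 62L20; secondary 60G10, 94A17

## 1. Introduction

Consider the process in $\mathbb R^d$ given by

$$X^a_{n+1}=X^a_n+af(X^a_n,U_{n+1}),\qquad X^a_0=x_0, \tag{1.1}$$

where $(U_n)_{n\in\mathbb Z}$ is stationary and ergodic, with values in a standard Borel space $S$ and marginal $\mu$. We compare $X^a(t):=X^a_{\lfloor t/a\rfloor}$ with the solution of

$$\dot y=F(y),\quad y(0)=x_0,\qquad F(x):=\int f(x,u)\,d\mu(u). \tag{1.2}$$

A *field* is a measurable $f:\mathbb R^d\times S\to\mathbb R^d$, continuous in $x$, such that $F$ is Lipschitz and $\{f(x,\cdot):x\in D\}$ is uniformly integrable for every bounded $D$. It obeys the *weak law* if, for all $x_0$ and $T$,

$$\sup_{0\le t\le T}|X^a(t)-y(t)|\to0\quad\text{as }a\to0$$

in probability. It obeys the *strong law* if the convergence is almost sure.

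Burton, Dehling and Rösler [4] proved the strong law when $f(\cdot,u)$ is Lipschitz uniformly in $u$. Their theorem asks nothing of the input beyond ergodicity, but it constrains $f$ at every input value. What must be asked of the input if $f$ is constrained only on average? Let $1\le p<\infty$, let $q$ be the conjugate exponent, and write $\|\cdot\|_p$ for the norm of $L^p(\mu)$. We consider the conditions

$$\sup_{x\in D}\|f(x,\cdot)\|_p<\infty\quad\text{for all bounded }D, \tag{$M_p$}$$

$$\|f(x,\cdot)-f(x',\cdot)\|_p\le K|x-x'|\quad\text{for some }K\text{ and all }x,x'. \tag{$L_p$}$$

Let $\mathcal F_n=\sigma(U_k:k\le n)$. If the conditional law of $U_1$ given $\mathcal F_0$ almost surely has a density $\pi$ with respect to $\mu$, put

$$J_p:=E\|\pi\|_q,$$

and otherwise put $J_p=\infty$. If $\mu$ is purely atomic, put

$$\Sigma_p:=\sum_{u:\,\mu\{u\}>0}\mu\{u\}^{1-1/p},$$

and otherwise put $\Sigma_p=\infty$. Then $p\log J_p$ is Sibson's information [11] of order $q$ between $U_1$ and its past; for $p=1$ it is the maximal leakage of [8]. The number $p\log\Sigma_p$ is the Rényi entropy of $\mu$ of order $1-1/p$.

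Call a field *wild* if

- each $f(\cdot,u)$ is the gradient of a $C^\infty$ function, and $F\equiv0$;
- for $x_0=0$, every continuous $z:[0,1]\to\mathbb R^d$ with $z(0)=0$ is the almost sure uniform limit of $X^{a_j}$ along some nonrandom sequence $a_j\to0$.

**Theorem 1.1.** *Let $d\ge1$ and $1\le p<\infty$, and let the input be stationary and ergodic.*

(i) *All fields satisfying $(M_p)$ obey the weak law if and only if $J_p<\infty$. If $J_p=\infty$, there is a wild field with $\sup_x\|f(x,\cdot)\|_p\le1$.*

(ii) *All fields satisfying $(M_p)$ obey the strong law if and only if $\Sigma_p<\infty$. If $\Sigma_p=\infty$, there is a field as in* (i)*, except that the step sizes $a_j$ are random.*

Neither criterion involves $d$, and the second does not involve the dependence between inputs. Under $(L_p)$ the dimension matters. Say that the input *overlaps* if $\varphi(U_0)=\varphi'(U_1)$ almost surely for some real measurable $\varphi,\varphi'$, and this random variable has no atoms.

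**Theorem 1.2.** (i) *If $p>d$ or $p=d=1$, every field satisfying $(L_p)$ obeys the strong law, for every stationary ergodic input.*

(ii) *For all other $(p,d)$, every overlapping input admits a wild field that satisfies $(L_p)$, and $(M_s)$ for all $s<\infty$.*

Part (i) contains the theorem of [4]. Part (ii) applies to $U_n=(\xi_{n-1},\xi_n)$ with i.i.d. atomless $\xi_n$, although this input is 1-dependent. For Gaussian input the threshold moves with the correlation.

**Theorem 1.3.** *Let $0\le\rho<1$. Let $U_n=(U_n^i)_{i\ge1}$ consist of the stationary solutions of*

$$U^i_{n+1}=\rho U^i_n+\sqrt{1-\rho^2}\,\xi^i_{n+1},$$

*where the $\xi^i_n$ are independent standard normal variables. The weak law holds for all fields that satisfy $(L_p)$, and $(M_s)$ for all $s<\infty$, if and only if $d\rho^2<p$. If $d\rho^2\ge p$, this class contains a wild field.*

We do not know whether the moment conditions can be dropped from the positive half of Theorem 1.3.

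The earlier results known to us give sufficient conditions. Bucklew, Kurtz and Sethares [3] treat ergodic inputs when local suprema of the update are integrable. The weak convergence method of Kushner and Yin [9, Chap. 8] works with conditional means and assumes uniform integrability of the updates along the trajectory. Chau *et al.* [5] allow bounded discontinuous updates under mixing and a Lipschitz condition conditional on the past. For decreasing steps, Fort *et al.* [7] assume an envelope and bound the mean local oscillation. Beznosikov *et al.* [2] bound the noise at every input value and remark that this is unavoidable for Markov inputs. Theorem 1.1 identifies exactly the inputs for which a moment bound can replace such hypotheses in the law of large numbers.

Our positive results use familiar tools: Kolmogorov's chaining, Nelson's hypercontractivity [10], and a change of measure by Hölder's inequality, as in the generalization bounds of [6]. The main work lies in the converses. Gradient iterations of high precision are known to be able to store their samples [1]. Here the storage has to be achieved by an arbitrarily small perturbation of mean zero, and one field has to work for a whole sequence of step sizes.

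**Example 1.4.** Suppose the previous input is repeated with probability $1/2$, and otherwise a fresh one is drawn from $\mu$. This chain is uniformly ergodic. For discrete $\mu$ we have $\pi=\frac12+\frac12\mu\{U_0\}^{-1}1_{\{U_0\}}$, so $\Sigma_p\le2J_p\le1+\Sigma_p$. If $\mu\{k\}$ is proportional to $k^{-\beta}$, $k\ge1$, then bounded variance guarantees the weak law exactly when $\beta>2$.

**Example 1.5.** Let the input be a real ergodic Gaussian sequence with standard normal marginal. Suppose that $m=E(U_1\mid\mathcal F_0)$ has variance $\rho^2\in(0,1)$. A Gaussian computation gives

$$\|\pi\|_q=C\exp\frac{m^2}{2(\rho^2+p-1)},$$

so $J_p<\infty$ exactly when $p>1$. Any moment of order above one gives the weak law, but uniform integrability does not.

The question has a direct meaning for the learning algorithms that motivated [4]. When $f$ is the negative gradient of a sample loss, $(M_2)$ and $(L_2)$ correspond to the usual assumptions of bounded variance and mean-square smoothness. With dependent data, the weights can record past samples in their low-order digits and use the record to bet on the next sample. The theorems determine when such bets can produce a drift that is absent from the expected loss.

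## 2. Preliminary Results

Let $D=[-R,R]^d$ with $R$ an integer. On $D$, let

$$f_j(x,u)=\sum_c\phi_c(x)f(c,u)$$

be the piecewise multilinear interpolation of $f$ from the grid $D\cap2^{-j}\mathbb Z^d$, and let $F_j$ be its mean. The $\phi_c$ form a Lipschitz partition of unity, and $f_j(\cdot,u)\to f(\cdot,u)$ and $F_j\to F$ uniformly on $D$. Put

$$\beta_j(D):=\sup_Z E|(f-f_j)(Z,U_1)|,$$

where $Z$ ranges over $\mathcal F_0$-measurable random points of $D$. The next proposition is a form of the standard averaging argument.

**Proposition 2.1.** *Let $f$ be a field.*

(i) *If $\beta_j(D)\to0$ for every $D$, the weak law holds.*

(ii) *If $\sup_{x\in D}|f(x,\cdot)|$ is integrable for every $D$, the strong law holds.*

**Proof.** Choose $D$ containing the 1-neighborhood of $y([0,T])$, and write $X_n=X_n^a$. Let $\nu$ be the smaller of $\lfloor T/a\rfloor$ and the first $n$ with $X_n\notin D$. On $D$ we have

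$$f-F=\sum_c\phi_ch_c+r_j,\qquad h_c:=f(c,\cdot)-F(c),\quad r_j:=f-f_j+F_j-F.$$

Put $A_{j,a}=a\sum_{k<\nu}|r_j(X_k,U_{k+1})|$. The length of the stopped path satisfies

$$V:=\sum_{k<\nu}|X_{k+1}-X_k|\le A_{j,a}+a\sum_{1\le k\le T/a}\Big(\sup_D|F|+\max_c|h_c(U_k)|\Big).$$

By Birkhoff's theorem, the last term has a finite limit as $a\to0$, and

$$\max_c\max_{n\le T/a}\Big|a\sum_{k=1}^nh_c(U_k)\Big|\to0,$$

both almost surely. For $n\le\nu$, summation by parts bounds $|a\sum_{k<n}\phi_c(X_k)h_c(U_{k+1})|$ by $C_j(1+V)$ times this maximum. Hence, for fixed $j$,

$$\eta_a:=\max_{n\le\nu}\Big|a\sum_{k<n}\big(f(X_k,U_{k+1})-F(X_k)\big)\Big|\le A_{j,a}+o(1)(1+A_{j,a})\quad\text{a.s.}$$

In case (i), $X_k$ and $\{k<\nu\}$ are $\mathcal F_k$-measurable, so stationarity gives

$$EA_{j,a}\le T\Big(\beta_j(D)+\sup_D|F-F_j|\Big).$$

In case (ii), almost surely $\limsup_{a\to0}A_{j,a}\le T\|\sup_D|r_j|\|_1$, which tends to zero with $j$ by dominated convergence. Thus $\eta_a\to0$ in probability in case (i) and almost surely in case (ii).

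Since $F$ is Lipschitz, Gronwall's lemma gives $\max_{n\le\nu}|X_n-y(na)|\le C(\eta_a+a)$. When this is less than 1, we have $X_\nu\in D$ and so $\nu=\lfloor T/a\rfloor$. □

The remaining lemmas serve the converses. In all of them the initial value is $0$.

Call a measurable $g:\mathbb R^d\times S\to\mathbb R^d$ *elementary* if $u\mapsto g(\cdot,u)$ takes finitely many values, each the gradient of a smooth compactly supported function. Call it *centered* if its $\mu$-mean vanishes identically. All partitions of $S$ are finite. We merge null cells into other cells when necessary, which changes functions only on null sets.

Fix a smooth $\chi$ equal to 1 for $|x|\le1$ and to 0 for $|x|\ge2$. Define a matrix function $\Theta$ by

$$\Theta(x)v=\nabla\big(\chi(x)\langle x,v\rangle\big).$$

Then $\Theta=I$ for $|x|\le1$ and $\Theta=0$ for $|x|\ge2$. If $v$ takes finitely many values, $\Theta((x-c)/r)v(u)$ is elementary.

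Let $g$ be centered and elementary, let $z$ be a polynomial path with $z(0)=0$, let $0<\varepsilon\le1/2$, and let $l\ge1$ be an integer. A *correction* for $(g,z,\varepsilon,l)$ consists of a centered elementary $g'$, a set $B$ with $\mu(B)\le\varepsilon$, an integer $N\ge2/\varepsilon$, and a finitely valued random step size $a\in[1/N,2/N]$, such that

(a) $\sup_x\|g'(x,\cdot)\|_p\le\varepsilon$;

(b) $\|g'(\cdot,u)\|_{C^l}\le\varepsilon$ for $u\notin B$;

(c) the path generated by $g+g'$ satisfies $P(\sup_{t\le1}|X^a(t)-z(t)|>\varepsilon)\le\varepsilon$.

**Lemma 2.2.** *If corrections with nonrandom $a$ always exist, there is a wild field with $\sup_x\|f(x,\cdot)\|_p\le1$. If corrections with random $a$ always exist, the same holds with random step sizes. If the corrections can also be chosen with*

(d) $\sup_x\big(\|\nabla g'(x,\cdot)\|_p+\|g'(x,\cdot)\|_l\big)\le\varepsilon$,

*then the field can be chosen to satisfy $(L_p)$, and $(M_s)$ for all $s<\infty$.*

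**Proof.** Let $(z_j)$ list each polynomial path with rational coefficients and $z(0)=0$ infinitely often. Put $\varepsilon_1=1/2$. At stage $j$, choose a correction $(g_j,B_j,N_j,a_j)$ for $(\sum_{i<j}g_i,z_j,\varepsilon_j,j)$. Let $K_j$ be a Lipschitz constant of $\sum_{i\le j}g_i$, uniform in $u$, and put

$$\varepsilon_{j+1}=\varepsilon_j/(2N_je^{K_j}).$$

Define $f=\sum_jg_j$ off the null set $\limsup B_j$, and $f=0$ on it.

By (b), each $f(\cdot,u)$ is a smooth gradient. By (a), the series converges in $L^p$ uniformly in $x$. This gives uniform integrability, $F\equiv0$ and the stated bound. Summing (d) gives the last assertion.

With probability at least $1-2N_j\varepsilon_{j+1}\ge1-\varepsilon_j$, none of $U_1,\dots,U_{N_j}$ lies in $\bigcup_{i>j}B_i$. At these inputs $|\sum_{i>j}g_i|\le2\varepsilon_{j+1}$ for all $x$. By Gronwall's lemma, the later terms then move the path with step $a_j$ by at most $2\varepsilon_{j+1}e^{K_j}\le\varepsilon_j$. The path generated by $f$ therefore satisfies

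$$P\Big(\sup_{t\le1}|X^{a_j}(t)-z_j(t)|>2\varepsilon_j\Big)\le2\varepsilon_j.$$

Now apply the Borel–Cantelli lemma. Every continuous path from $0$ is the uniform limit of a subsequence of $(z_j)$. □

A correction will steer the path by adding $\dot z$ times a stationary sequence of mean one.

**Lemma 2.3.** *Let $g,z,\varepsilon$ be as above. Let $m\ge1$, and let $H_n=H(U_{n-m},\dots,U_n)$ be real and bounded with mean 1. There are $\eta>0$, $N\ge2/\varepsilon$ and an event of probability at least $1-\varepsilon/2$ on which the following holds. If $a\le2/N$ is rational, $Y_0=0$, and*

$$\big|Y_{n+1}-Y_n-a\big[g(Y_n,U_{n+1})+1_{\{n\ge m\}}\dot z(na)H_{n+1}\big]\big|\le a\eta \tag{2.1}$$

*for $n<\lfloor1/a\rfloor$, then $\sup_{t\le1}|Y_{\lfloor t/a\rfloor}-z(t)|\le\varepsilon/2$.*

**Proof.** First omit the indicator and take $\eta=0$. Continue $\dot z$ constantly outside $[0,1]$, and adjoin time as a coordinate, as in [4, Remark 1.2]. Proposition 2.1(ii), for the ergodic input $(U_{n-m},\dots,U_n)$, shows that the path converges uniformly to $z$ almost surely. By Gronwall's lemma, any solution of (2.1) differs from this path by at most $C(\eta+ma)$, with $C$ nonrandom. Choose $\eta$ small and $N$ large. □

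The next lemma shows that an arbitrarily small perturbation makes the state remember its whole history and its step size.

**Lemma 2.4.** *Let $\mathcal A$ be a partition into at least two cells, all of positive measure. Let $g$ be centered, elementary and constant on cells in $u$. Let $\Lambda\subset(0,\infty)$ be finite. For $a\in\Lambda$ and words $w$ over $\mathcal A$ with $|w|<N$, let $v_{a,w}:S\to\mathbb R^d$ be constant on cells, with $v_{a,\emptyset}=0$.*

*Then there is a centered elementary $e$, constant on cells and with $\sup_u\|e(\cdot,u)\|_{C^l}$ arbitrarily small, such that the points*

$$x_{a,\emptyset}=0,\qquad x_{a,wb}=x_{a,w}+a\big[(g+e)(x_{a,w},b)+v_{a,w}(b)\big],\quad b\in\mathcal A, \tag{2.2}$$

*are all distinct, apart from the common root $0$.*

**Proof.** Start with $e=0$ and treat the nodes with $|w|<N$ one at a time in order of length, beginning with the common root. Suppose that the points found so far are distinct, and let $x$ be the next one whose children are to be found. Add to $e$ a term $\Theta((\cdot-x)/r)c(u)$, where $c$ is centered and constant on cells. Take $r$ so small that this term vanishes at all the other points found so far. Then none of the points already found changes.

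The child with label $(a,b)$ is an affine function of $c$ with linear part $ac(b)$. For any two cells $b\ne b'$, some centered $c$ has nonzero values of opposite directions on them. So none of the linear maps

$$c\mapsto ac(b),\qquad c\mapsto ac(b)-a'c(b')\quad\big((a,b)\ne(a',b')\big)$$

is zero. A child therefore coincides with an earlier point or with another child only when $c$ lies in a finite union of proper affine subspaces. Choose $c$ outside this union and as small as required. There are finitely many steps. □

Finally, we turn infinite information into a profitable bet. Write $[u]$ for the cell containing $u$.

**Lemma 2.5.** *Let $0<\varepsilon\le1/2$ and $\gamma>0$.*

(i) *If $J_p=\infty$, there are a partition $\mathcal A$, a union of cells $B$ with $0<\mu(B)\le\varepsilon$, an integer $m\ge1$ and real functions $h_w$, $w\in\mathcal A^m$, with the following properties. Each $h_w$ is centered, is constant on cells, vanishes off $B$ and has $\|h_w\|_p\le\gamma$. Moreover,*

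$$E\,h_{[U_{1-m}]\cdots[U_0]}(U_1)=1.$$

(ii) *If $\Sigma_p=\infty$, the same holds for functions $h_b$, $b\in\mathcal A$, with the last identity replaced by $E\,h_{[U_1]}(U_1)=1$.*

**Proof.** We first find nonnegative functions $\tilde h$, constant on cells and vanishing off $B$, with $\|\tilde h\|_p\le1$, for which the expectation in question has an arbitrarily large value $G$.

(i) Take increasing partitions $\mathcal A_m$ that generate the Borel sets, where each cell of $\mathcal A_1$ is a single atom of $\mu$ or has measure at most $\varepsilon$. Restrict the joint law of the past and $U_1$ to the $\sigma$-field generated by the $\mathcal A_m$-cells of $U_{1-m},\dots,U_1$. Let $\pi_m$ be its density with respect to the product of the law of the past and $\mu$. Under this product measure, $(\pi_m)$ is a martingale.

Suppose that $E\|\pi_m\|_q\le C$ for all $m$. Since $\int\pi_m\,d\mu=1$, we have $\mu(\pi_m>L)\le1/L$, and Hölder's inequality gives

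$$E\int\pi_m1_{\{\pi_m>L\}}\,d\mu\le CL^{-1/p}.$$

So the martingale is uniformly integrable, and its limit is a conditional density $\pi$. Fatou's lemma gives $J_p\le C$, a contradiction.

Hence $E\|\pi_m1_B\|_q$ is unbounded for some $B\in\mathcal A_1$ of positive measure. This $B$ is not an atom, since on an atom $\pi_m\le1/\mu(B)$. Duality, applied for each past word $w$, gives functions $\tilde h_w$ with $G=E\|\pi_m1_B\|_q$.

(ii) Take $\tilde h_b=\mu(b)^{-1/p}1_b$ for $b\subset B$ and $\tilde h_b=0$ otherwise. Then $G=\sum_{b\subset B}\mu(b)^{1-1/p}$. If $\mu$ has an atomless part, take $B$ inside it and split $B$ into many cells of equal measure. Otherwise let $B$ consist of sufficiently many atoms from a tail of the divergent series $\Sigma_p$.

In both cases, subtract $1_B\mu(B)^{-1}\int\tilde h\,d\mu$ from each $\tilde h$. The subtracted function has $L^p$ norm at most 1 and is bounded by $1_B/\mu(B)$. The resulting functions are thus centered, have norm at most 2, and give an expectation of at least $G-1$. Divide them by this expectation. □

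## 3. Proof of Theorem 1.1

*Sufficiency.* Let $f$ satisfy $(M_p)$. By Vitali's theorem, $x\mapsto f(x,\cdot)$ is continuous into $L^1$. Hence

$$\gamma_j:=\sup_{x\in D}\|(f-f_j)(x,\cdot)\|_1\to0,$$

while the corresponding $L^p$ norms are bounded by a constant $C$. If $J_p<\infty$, then for $\mathcal F_0$-measurable $Z\in D$ and any $L>0$,

$$E|(f-f_j)(Z,U_1)|=E\int|(f-f_j)(Z,u)|\,\pi(u)\,d\mu(u)\le L\gamma_j+C\,E\|\pi1_{\{\pi>L\}}\|_q.$$

The last expectation tends to zero as $L\to\infty$ by dominated convergence. This includes $q=\infty$, since $\|\pi\|_\infty$ is then almost surely finite. So $\beta_j(D)\to0$, and Proposition 2.1(i) gives the weak law.

If $\Sigma_p<\infty$, then $\sup_{x\in D}|f(x,u)|\le C\mu\{u\}^{-1/p}$ at every atom. This bound has integral $C\Sigma_p$, and Proposition 2.1(ii) gives the strong law.

*Necessity.* By Lemma 2.2 it is enough to construct a correction for given $(g,z,\varepsilon,l)$, with nonrandom step size in case (i). Apply Lemma 2.5 with $\gamma$ so small that

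$$\gamma\,\sup|\Theta|\,\sup_{[0,2]}|\dot z|\le\varepsilon/2.$$

Refine $\mathcal A$ so that $g$ is constant on cells, and index the functions $h$ by the refined cells. Write $w_n=[U_1]\cdots[U_n]$.

In case (i), put $H_{n+1}=h_{[U_{n-m+1}]\cdots[U_n]}(U_{n+1})$ and take $\eta,N$ from Lemma 2.3. Let $a=1/N$ and $\Lambda=\{a\}$. For $w=b_1\cdots b_n$, put $v_{a,w}=0$ if $n<m$, and otherwise

$$v_{a,w}=\dot z(na)\,h_{b_{n-m+1}\cdots b_n}.$$

In case (ii), put $m=1$ and $H_n=h_{[U_n]}(U_n)$, and take $\eta,N$ from Lemma 2.3. Now the step size will encode the future inputs. Assign distinct rational numbers $a(\omega)\in[1/N,2/N]$ to the words $\omega=\omega_1\cdots\omega_N\in\mathcal A^N$, and let $\Lambda$ be the set of these numbers. For $1\le n=|w|<N$ put

$$v_{a(\omega),w}=\dot z(na(\omega))\,h_{\omega_{n+1}},$$

and use the random step size $a=a(w_N)$.

In either case, the chosen step size satisfies

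$$v_{a,w_n}(U_{n+1})=1_{\{n\ge m\}}\dot z(na)H_{n+1},\qquad n<N. \tag{3.1}$$

Take $e$ from Lemma 2.4 with $C^l$ norm at most $\min(\eta,\varepsilon/2)$. Choose $r$ so that the balls of radius $2r$ about the distinct points (2.2) are disjoint, and define

$$g'(x,u)=e(x,u)+\sum_{a'\in\Lambda}\ \sum_{1\le|w|<N}\Theta\Big(\frac{x-x_{a',w}}r\Big)v_{a',w}(u).$$

This function is centered and elementary. At each $x$, at most one term of the double sum is nonzero, which gives (a). All these terms vanish for $u\notin B$, which gives (b).

By induction, the path generated by $g+g'$ is exactly $X^a_n=x_{a,w_n}$ for $n\le N$. By (2.2) and (3.1) it satisfies (2.1), so Lemma 2.3 gives (c). □

## 4. Proofs of Theorems 1.2 and 1.3

*Sufficiency.* Assume $(L_p)$ and fix $D$. The function $(f_{j+1}-f_j)(x,\cdot)$ is a convex combination, with weights depending only on $x$, of differences

$$\Delta=f(c,\cdot)-f(c',\cdot).$$

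Here $c,c'$ are points of the two grids with $|c-c'|\le C2^{-j}$. There are at most $C2^{jd}$ such differences, and each has $\|\Delta\|_p\le C2^{-j}$.

If $p>d$, the bounds

$$\Big\|\sup_D|f_{j+1}-f_j|\Big\|_p\le\big\|\max_\Delta|\Delta|\big\|_p\le C2^{jd/p-j}$$

are summable, so $\sup_D|f|$ is integrable. If $p=d=1$, let $V_j(u)$ be the variation of $f(\cdot,u)$ along the $j$-th grid. It increases with $j$ and has integral at most $2RK$. So $\sup_D|f|\le|f(0,\cdot)|+\sup_jV_j$ is again integrable. Proposition 2.1(ii) proves Theorem 1.2(i).

For the input of Theorem 1.3, Nelson's inequality [10] states that

$$\big(E\,|E(h(U_1)\mid\mathcal F_0)|^r\big)^{1/r}\le\|h\|_s\quad\text{if }1<s\le r<\infty\text{ and }(r-1)\rho^2\le s-1. \tag{4.1}$$

Suppose $d\rho^2<p$, and choose $\lambda$ with $\rho^2<\lambda<\min(1,p/d)$. For large $r$, the exponent $s=\lambda r$ exceeds $p$ and satisfies the conditions of (4.1). Also $d/r<p/s$, so we can choose $\theta$ strictly between these two numbers. Define $s'<\infty$ by $1/s=\theta/p+(1-\theta)/s'$. By interpolation and $(M_{s'})$,

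$$\|\Delta\|_s\le\|\Delta\|_p^\theta\|\Delta\|_{s'}^{1-\theta}\le C2^{-j\theta}.$$

If $Z\in D$ is $\mathcal F_0$-measurable, so are the weights of the convex combination at $Z$. Therefore

$$E|(f_{j+1}-f_j)(Z,U_1)|\le E\max_\Delta E\big(|\Delta(U_1)|\ \big|\ \mathcal F_0\big)\le C2^{jd/r-j\theta}.$$

These bounds are summable, so $\beta_j(D)\to0$ and the weak law holds.

*Necessity.* The correction of Section 3 has large derivatives. To obtain (d), we let it act only when the position of the state matches the next input.

An *$\alpha$-gate* is a triple $(\zeta,\Psi,\tau)$. Here $\zeta:S\to\mathbb R^d$ takes finitely many values, $0<\tau\le1$, and $\Psi(x,u)$ is a matrix function such that $\Psi v$ is elementary for each $v\in\mathbb R^d$. We require:

(G1) $\zeta$ is centered, $|\zeta|\le1$, $|\Psi|\le\sup|\Theta|$, and $\Psi=0$ for $|x|\ge1$;

(G2) $\sup_x\|\nabla\Psi(x,\cdot)\|_p\le\alpha$;

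(G3) with probability at least $1-\alpha$ the gate *opens*, meaning that $\Psi(x,U_1)=I$ whenever $|x-\zeta(U_0)|\le\tau$.

In constructing gates, we may omit the centering and replace the unit ball in (G1) by a ball whose radius depends only on $d$. A translation and a dilation restore (G1) at the cost of a constant factor in (G2).

**Proposition 4.1.** *Suppose that $\mu$ is atomless and that $\alpha$-gates exist for all $\alpha>0$. Then there is a wild field satisfying $(L_p)$, and $(M_s)$ for all $s<\infty$.*

**Proof.** We construct a correction for $(g,z,\varepsilon,l)$ that also satisfies (d). Choose $B$ with $0<\mu(B)\le\varepsilon$ and put $H=1_B/\mu(B)$. Apply Lemma 2.3 with $m=1$ and $H_n=H(U_n)$, and let $a=1/N$.

Take a partition on whose cells $g$ and $H$ are constant. Apply Lemma 2.4 with $\Lambda=\{a\}$ and $v_w=\dot z(|w|a)H$ for $1\le|w|<N$. This gives $e$, with $C^l$ norm at most $\min(\eta,\varepsilon/4)$, and distinct points $x_w$. Choose $r\le1$ so that the balls of radius $2r$ about them are disjoint. With $w_n=[U_1]\cdots[U_n]$, the sequence $x_{w_n}$ satisfies (2.1).

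Below, constants may depend on everything chosen so far, but not on the scales and gates that we now choose, backwards in time. Start with a small $\delta_N\le r/2$. Given $\delta_n$, take a $\delta_n^2$-gate $(\zeta_n,\Psi_n,\tau_n)$ and put

$$\delta_{n-1}=\delta_n\tau_n/C_0,$$

where $C_0\ge1$ is specified below. Let $\bar\Psi_n(x)=\int\Psi_n(x,u)H(u)\,d\mu(u)$. For $|w|=n$ define

$$W_w(x,u)=\frac{\delta_{n+1}}a\,\Theta\Big(\frac{x-x_w}r\Big)\zeta_{n+1}(u),\qquad 0\le n<N,$$

$$R_w(x,u)=H(u)\Big[\Psi_n\Big(\frac{x-x_w}{\delta_n},u\Big)-\bar\Psi_n\Big(\frac{x-x_w}{\delta_n}\Big)\Big]\dot z(na),\qquad 1\le n<N.$$

The term $W_w$ writes a code of the current input into the state, and $R_w$ reads the code written one step earlier. Both are centered and elementary. Put $g'=e+\sum W_w+\sum R_w$.

By (G1) and (G2), $\|\Psi_n(x,\cdot)\|_p\le\delta_n^2$ and $|\bar\Psi_n|+|\nabla\bar\Psi_n|\le C\delta_n^2$. Hence

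$$\|R_w(x,\cdot)\|_p\le C\delta_n^2,\qquad\|\nabla R_w(x,\cdot)\|_p\le C\delta_n,\qquad|R_w|\le C.$$

The first and third bounds give $\|R_w(x,\cdot)\|_l\le C\delta_n^{2/l}$. Moreover, $R_w$ vanishes for $u\notin B$, and $\|W_w(\cdot,u)\|_{C^l}\le C\delta_N$. So (a), (b) and (d) hold if $\delta_N$ is small.

With probability at least $1-N\delta_N^2$, the $n$-th gate opens for the pair $(U_n,U_{n+1})$ for every $1\le n<N$. We claim that on this event the path generated by $g+g'$ satisfies

$$|X_n-x_{w_n}-\delta_n\zeta_n(U_n)|\le\delta_n\tau_n,\qquad1\le n\le N. \tag{4.2}$$

For $n=1$ the left side is zero. Suppose (4.2) holds for some $n<N$. Then $|X_n-x_{w_n}|\le2\delta_n\le r$, so among the $W_w$ and $R_w$ only those with $w=w_n$ act. Since the gate opens,

$$aW_{w_n}(X_n,U_{n+1})=\delta_{n+1}\zeta_{n+1}(U_{n+1}),\qquad|R_{w_n}(X_n,U_{n+1})-v_{w_n}(U_{n+1})|\le C\delta_n^2.$$

Subtract (2.2) from the recursion and use that $g+e$ is Lipschitz. This gives

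$$|X_{n+1}-x_{w_{n+1}}-\delta_{n+1}\zeta_{n+1}(U_{n+1})|\le C_0\delta_n,$$

with a constant $C_0\ge1$ independent of the scales and gates. We use this $C_0$ in their definition. Then $C_0\delta_n=\delta_{n+1}\tau_{n+1}$, which proves (4.2).

In particular, $\max_{n\le N}|X_n-x_{w_n}|\le2\delta_N$ on this event. For small $\delta_N$, Lemma 2.3 now gives (c), and Lemma 2.2 completes the proof. □

In Theorems 1.2(ii) and 1.3 the marginal is atomless, so it remains to construct gates.

*Gates for overlapping inputs.* Here $d\ge2$ and $p\le d$. For any $k$, overlap provides functions $\zeta,\zeta'$ such that $\zeta(U_0)=\zeta'(U_1)$ almost surely and this point is uniform on $2^{-k}\mathbb Z^d\cap[0,1)^d$. We use the logarithmic cutoff familiar from the critical Sobolev embedding:

$$\Psi(x,u)=\frac1k\sum_{j=1}^k\Theta\big(2^j(x-\zeta'(u))\big),\qquad\tau=2^{-k}.$$

This gate opens almost surely. The derivative of the $j$-th summand is at most $C2^j$ and vanishes unless $2^{-j}<|x-\zeta'(u)|<2^{1-j}$. For fixed $x$, these conditions define disjoint sets of $u$, of measure at most $C2^{-jd}$. Hence

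$$\|\nabla\Psi(x,\cdot)\|_p\le\|\nabla\Psi(x,\cdot)\|_d\le Ck^{1/d-1}\to0$$

uniformly in $x$. This proves Theorem 1.2(ii). □

*Gates for Gaussian inputs.* Let $d\rho^2\ge p$, so that $\rho>0$. Define $\kappa>0$ by $2\kappa=P(\sqrt{1-\rho^2}\,\xi>1)$, where $\xi$ is standard normal.

Call $\beta$ *attainable* if, for every $\alpha>0$, some triple satisfies (G1) and (G2) and fails to open with probability at most $\beta$. The triple $(0,0,1)$ shows that 1 is attainable. It suffices to prove that $(1-\kappa)\beta$ is attainable whenever $\beta$ is.

Let $c_1,\dots,c_M$ be the $M=k^d$ points of $k^{-1}\mathbb Z^d\cap[0,1)^d$. Put

$$t=\sqrt{2\log M},\qquad A_i=\{u:u^i>\rho t+1\}.$$

Let $\iota(u)$ be the first index of a largest entry among $u^1,\dots,u^M$. Since $\max_{i\le M}U_0^i-t\to0$ in probability, the autoregression gives

$$P\big(U_1\in A_{\iota(U_0)}\big)\to2\kappa\quad\text{as }k\to\infty. \tag{4.3}$$

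On the other hand, the Gaussian tail bound gives

$$k\,\mu(A_i)^{1/p}\le k^{1-d\rho^2/p}e^{-\rho t/p}\to0, \tag{4.4}$$

also in the critical case $d\rho^2=p$.

Take a triple $(\zeta',\Psi',\tau')$ that satisfies (G1), satisfies (G2) with bound $\alpha'$, and has failure probability at most $\beta$. By shifting coordinates, let it depend only on the $u^i$ with $i>M$. Define

$$\zeta=c_\iota+\frac{\zeta'}{10k},\qquad\tau=\frac{\tau'}{10k},$$

$$\Psi(x,u)=\sum_{i=1}^M\Big[1_{A_i}(u)\,\Theta\big(5k(x-c_i)\big)+1_{A_i^c}(u)\,\Psi'\big(10k(x-c_i),u\big)\Big].$$

The summands have disjoint supports in $x$. Hence $|\Psi|\le\sup|\Theta|$ and

$$\sup_x\|\nabla\Psi(x,\cdot)\|_p\le Ck\,\mu(A_1)^{1/p}+10k\alpha'.$$

By (4.4), this is arbitrarily small if we choose first $k$ large and then $\alpha'$ small.

If $|x-\zeta(U_0)|\le\tau$, then $|x-c_{\iota(U_0)}|\le1/(5k)$, and $10k(x-c_{\iota(U_0)})$ lies within $\tau'$ of $\zeta'(U_0)$. So the new gate opens if $U_1\in A_{\iota(U_0)}$, and it also opens if the old gate does. These two events depend on disjoint sets of coordinates and are therefore independent. By (4.3), the failure probability is at most $(1-\kappa)\beta$ for large $k$.

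Thus $\alpha$-gates exist for every $\alpha>0$, and Proposition 4.1 proves Theorem 1.3. □
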